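# On Probabilistic Guarantees for Multiple-Ratio Robust Fractional 0-1 Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the budgets of uncertainty must be for the robust value of a sum of $m$ ratios in $n$ binary variables to be a lower bound on the realized objective with probability $1-\delta$. We assume independent symmetric perturbations that keep numerators nonnegative and denominators positive. Existing guarantees for uncertain denominators concern one ratio at a time, and a union bound makes the budgets grow like $\sqrt{n\log m}$. For fixed $\delta<1/2$ and $n\to\infty$, we determine the smallest sufficient budget for all five uncertainty sets of Mehmanchi, Gillen, Gómez, and Prokopyev. Let $z$ be the standard normal $(1-\delta)$-quantile. Under the disjoint, shared ratio budget, and matched sets uncertainty sets, the number of ratios has no effect: a budget that covers $r$ perturbations must be $(z+o(1))\sqrt r$. The same formula holds for a single budget, even if it covers all numerators and denominators. Under matched effects, the set that models mixed logit preferences, the answer is $k+(z+o(1))\sqrt{n-k}$, provided that $k=\lceil\log_2m\rceil\le n/2$. We also give nonasymptotic bounds and correct the published single-ratio guarantee for the disjoint set.

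**Keywords:** fractional 0-1 programming • robust optimization • budgeted uncertainty • probabilistic guarantees • robust assortment optimization

## 1. Introduction

Sums of linear ratios in binary variables model expected revenues, market shares, and returns on investment, and their coefficients are usually estimated. Mehmanchi et al. (2020) introduced the robust fractional 0-1 program

$$\max_{x\in X}Z_{\mathcal U}(x),\qquad Z_{\mathcal U}(x)=\min_{(\tilde a,\tilde b)\in\mathcal U}\ \sum_{i=1}^m\frac{a_{i0}+\sum_{j=1}^n\tilde a_{ij}x_j}{b_{i0}+\sum_{j=1}^n\tilde b_{ij}x_j},\tag{RFP}$$

where $X\subseteq\{0,1\}^n$. Here $\tilde a_{ij}=a_{ij}+\eta^a_{ij}d^a_{ij}$ and $\tilde b_{ij}=b_{ij}+\eta^b_{ij}d^b_{ij}$, with deviations $d^a_{ij},d^b_{ij}\ge0$ and $\eta^a_{ij},\eta^b_{ij}\in[-1,1]$. The set $\mathcal U$ limits the number of perturbed coefficients by one or more budgets. For a fixed $x$, we denote the $i$th numerator, denominator, and ratio by $N_i$, $D_i$, and $R_i$.

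A budget is normally justified by the protection that it gives against random data. For (RFP), the event to be avoided is

$$\sum_{i=1}^mR_i<Z_{\mathcal U}(x),$$

which we call a *shortfall*. This paper asks how the probability of a shortfall depends on the number of ratios. A union bound multiplies the single-ratio probability by $m$. It is not evident that anything better holds, because one ratio with a small denominator can outweigh all the others.

We use the following assumption throughout.

**Assumption 1.** *For the solution $x$ under consideration, $N_i\ge0$ and $D_i>0$ for all $i$ and all $\eta^a,\eta^b\in[-1,1]^{m\times n}$.*

Mehmanchi et al. (2020) impose these inequalities only on $\mathcal U$. We need them on the full intervals because random data can leave $\mathcal U$. They hold whenever $a_{i0}\ge0$, $b_{i0}>0$, and no deviation exceeds its nominal value.

We let $(t)^+=\max\{0,t\}$ and denote the standard normal distribution function by $\Phi$.

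### 1.1. Relevant Literature

**1.1.1. Robust Fractional Programming.** Borrero et al. (2017) survey deterministic fractional 0-1 programming. Robust single-ratio models are studied by Gorissen (2015) and, for logit assortments, by Rusmevichientong and Topaloglu (2012).

The closest work is Section 4.4 of Mehmanchi et al. (2020), which bounds the probability that an *individual* ratio falls below its robust value. Their only bound for the whole objective, Proposition 10(c), assumes known denominators, so that the objective is linear in the perturbations. They leave the matched sets uncertainty set without a guarantee.

**1.1.2. Probabilistic Guarantees.** For a linear constraint, exponential bounds are due to Ben-Tal and Nemirovski (2000), and a binomial bound for one budget is due to Bertsimas and Sim (2004). Bertsimas et al. (2021) treat general convex uncertainty sets and constraints that are concave in the uncertain parameters. A sum of ratios does not in general give such a constraint.

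Dzindzalieta et al. (2012) derive the optimal tail bound for a sum of bounded independent symmetric variables from extremal set theory. They extend it to odd Lipschitz functions by the diameter theorem of Kleitman (1966). Our use of that theorem follows theirs. We combine it with an inequality of Liggett (1977) for weighted Bernoulli sums.

### 1.2. Structure and Contributions

We are not aware of an earlier bound on the shortfall probability of (RFP) that improves on the union bound when denominators are uncertain. Our results, for independent symmetric perturbations, are organized as follows.

- In Section 2, we define the worst-case shortfall probability and bound it from below by a binomial tail $p$. We also give a counterexample to Proposition 10(a) of Mehmanchi et al. (2020).
- In Section 3, we show that a sum of convex functions with separate budgets obeys the same bound as one linear function. We then allow denominators that no single perturbation dominates.
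- In Section 4, we prove bounds free of $m$ for the disjoint, shared ratio budget, and matched sets uncertainty sets. For example, under the disjoint set the worst case lies between $p$ and $p/(1-p+p^2)$ whenever $p\le1/3$.
- In Section 5, we prove lower and upper bounds showing that under matched effects each doubling of $m$ consumes one unit of every budget. The lower bound uses mixed logit instances.
- In Section 6, we find the exact worst case for a single budget on the numerators or on the denominators, and its limit for a single budget on both.

## 2. Model of Random Data

### 2.1. Shocks and Budgets

A *shock* is the quantity that one unit of budget allows to be nonzero. In each uncertainty set, the shocks are partitioned into groups of size $r$. A scenario belongs to the set if every group has at most $\Gamma$ nonzero shocks, where $\Gamma\in\{0,\dots,r-1\}$.

- *Disjoint*, $\mathcal U^{ab}$. Each $\eta^a_{ij}$ and each $\eta^b_{ij}$ is a shock. Each numerator and each denominator is a group, so $r=n$.
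- *Shared ratio budget*, $\mathcal U^{\overline{ab}}$. The shocks are the same, and each ratio is a group, so $r=2n$.
- *Matched sets*, $\mathcal U^{\overline{ab}}_=$. A shock is a pair $(\eta^a_{ij},\eta^b_{ij})\in[-1,1]^2$. Each ratio is a group, so $r=n$.
- *Matched effects*, $\mathcal U^{\overline{ab}}_\propto$. A shock is a common value $\eta_{ij}=\eta^a_{ij}=\eta^b_{ij}$. Each ratio is a group, so $r=n$.
- *Single budget*, $\mathcal U^{\bar a}$. The denominators are known, and all $r=mn$ numerator shocks form one group.

As in Propositions 5 and 6 of Mehmanchi et al. (2020), a matched item consumes one unit of budget. We add two variants of the last set. In $\mathcal U^{\bar b}$, the numerators are known and the $mn$ denominator shocks form one group. In $\mathcal U^{\rm all}$, all $2mn$ shocks form one group.

For the first four sets, $Z_{\mathcal U}(x)=\sum_i\mu_i$, where $\mu_i$ is the minimum of $R_i$ over $\mathcal U$.

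**Assumption 2.** *The shocks are independent, and each has the same distribution as its negative.*

The two components of a shock of $\mathcal U^{\overline{ab}}_=$ may be dependent. Assumption 2 is in force unless we say otherwise.

### 2.2. Worst-Case Shortfall Probability

For given $m$, $n$, and $\Gamma$, let $V[\mathcal U]$ be the supremum of the shortfall probability over all data, solutions, and distributions that satisfy Assumptions 1 and 2. Because $X$ may be a singleton, restricting attention to optimal solutions gives the same supremum.

Raising a budget can only lower $Z_{\mathcal U}(x)$. Hence $V[\mathcal U]$ is nonincreasing in $\Gamma$, and our upper bounds apply to unequal budgets with $\Gamma$ equal to the smallest one. Items with $x_j=0$ play no role. We therefore take $x=(1,\dots,1)$, and $n$ can be read as the number of selected items.

Let $W_s$ be a sum of $s$ independent uniform signs. Define

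$$K(r,\Gamma)=\Pr(W_{r'}>\Gamma),\qquad\text{where } r'\in\{r-1,r\}\text{ and } r'-\Gamma\text{ is odd}.\tag{1}$$

Then $K(r,\Gamma)\le1/2$, and $K(r,\Gamma)\to1-\Phi(\gamma)$ if $r\to\infty$ and $\Gamma/\sqrt r\to\gamma$. Moreover, $K(r,\Gamma)\le\Pr(W_r\ge\Gamma)\le B(r,\Gamma)$, where

$$B(r,\Gamma)=2^{-r}\Big\{(1-\nu+\lfloor\nu\rfloor)\tbinom r{\lfloor\nu\rfloor}+\sum_{s>\lfloor\nu\rfloor}\tbinom rs\Big\},\qquad\nu=\frac{r+\Gamma}2,$$

is the bound of Bertsimas and Sim (2004).

**Proposition 1.** *For each of the sets in Section 2.1, $V[\mathcal U]\ge K(r,\Gamma)$.*

**Proof.** Let every nominal numerator and denominator equal a large number $\Lambda$. Give unit deviations to $r'$ shocks of one group, using only their numerator components in the two matched cases. Let these be uniform signs, and let all other deviations be zero.

As $\Lambda\to\infty$, the function $\Lambda(\sum_iR_i-m)$ converges uniformly to a signed sum of the $r'$ shocks. Thus $\Lambda(Z_{\mathcal U}(x)-m)\to-\Gamma$. For large $\Lambda$, a shortfall occurs whenever the signed sum is less than $-\Gamma$, which has probability $K(r,\Gamma)$. □

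**Example 1.** Proposition 10(a) of Mehmanchi et al. (2020) states the bound $B(2n,\Gamma^a+\Gamma^b)$ for one ratio with disjoint budgets $\Gamma^a$ and $\Gamma^b$. This bound does not hold in general.

Let $X=\{0,1\}^3$, $a_0=0$, $b_0=1$, $a_j=d^a_j=b_j=d^b_j=1$, and $\Gamma^a=\Gamma^b=2$. The unique optimal solution is $(1,1,1)$, with robust value $1/6$. Under uniform signs its numerator vanishes with probability $8/64$, whereas $B(6,4)=7/64$. The published proof normalizes both groups by one threshold, and the normalized coefficients can then exceed one. Remark 1 gives the correct bound. □

Table 1 summarizes the results. Its last column follows from the limits in Theorems 1–3 and the monotonicity of $V[\mathcal U]$ in $\Gamma$.

**Table 1.** Shortfall Probabilities and Smallest Sufficient Budgets

| Set | Nonasymptotic result | Smallest $\Gamma$ with $V\le\delta$ |
|---|---|---|
| $\mathcal U^{ab}$ | $p\le V\le p/(1-p+p^2)$ if $p\le1/3$ | $(z+o(1))\sqrt n$ |
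| $\mathcal U^{\overline{ab}}$ | $p\le V\le2p/(1+p)$ if $p\le1/3$ | $(z+o(1))\sqrt{2n}$ |
| $\mathcal U^{\overline{ab}}_=$ | Theorem 1(b) | $(z+o(1))\sqrt n$ |
| $\mathcal U^{\overline{ab}}_\propto$ | Proposition 8 and Theorem 2(a) | $k+(z+o(1))\sqrt{n-k}$ if $k\le n/2$ |
| $\mathcal U^{\bar a}$, $\mathcal U^{\bar b}$ | $V=p$ | $(z+o(1))\sqrt{mn}$ |
| $\mathcal U^{\rm all}$ | $V\ge p$ | $(z+o(1))\sqrt{2mn}$ |

*Notes.* Here $p=K(r,\Gamma)$, $k=\lceil\log_2m\rceil$, and $z=\Phi^{-1}(1-\delta)$ for a fixed $\delta\in(0,1/2)$. The terms $o(1)$ vanish as $n\to\infty$, uniformly in $m$. For $\delta=0.01$ and $m=1{,}000$, we have $z\approx2.33$, whereas the union bound uses $\Phi^{-1}(1-\delta/m)\approx4.26$.

## 3. Sums of Protected Functions

A function of a group of shocks is *$\Gamma$-protected* if it is nonnegative whenever at most $\Gamma$ of these shocks are nonzero. If $t\le\Gamma$ shocks are fixed at arbitrary values, the result is a $(\Gamma-t)$-protected function of the others.

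### 3.1. Convex Summands

A bound on $\Pr(Y<0)$ is not preserved under independent sums, so we use a stronger property. For $\kappa>0$, a bounded random variable $Y$ is *$\kappa$-safe* if

$$\Pr(Y\le-y)\le\kappa\Pr(Y\ge y)\qquad\text{for all }y>0.$$

This property is preserved by mixtures, by positive scaling, and by passing to a stochastically larger variable.

The theorem of Kleitman (1966) concerns subsets of $\{-1,1\}^r$ with Hamming diameter at most $\Delta<r$. Such a subset has at most $\sum_{s\le\Delta/2}\binom rs$ elements if $\Delta$ is even, and at most $2\sum_{s\le(\Delta-1)/2}\binom{r-1}s$ elements if $\Delta$ is odd. For $\Delta=r-\Gamma-1$, the bound equals $2^rK(r,\Gamma)$.

**Proposition 2.** *Let $Y$ be a continuous convex $\Gamma$-protected function of $r$ shocks, and let $p=K(r,\Gamma)$. Then $Y$ is $\frac p{1-p}$-safe.*

**Proof.** Multiplying the shocks by independent uniform signs $\sigma_1,\dots,\sigma_r$ does not change their distribution. Condition on the original shocks, and regard $Y$ as a function of $\sigma$.

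Call two sign vectors adjacent if they agree in at most $\Gamma$ coordinates. The midpoint of adjacent vectors has at most $\Gamma$ nonzero entries, so convexity gives $Y(\sigma)+Y(\sigma')\ge0$. Hence $A=\{\sigma:Y(\sigma)\le-y\}$ is an independent set of this graph, and $Y\ge y$ on the set $\partial A$ of its neighbors.

Let $A^\star$ be a maximum independent set. Its diameter is at most $r-\Gamma-1$, so $|A^\star|\le p2^r$. The set $(A^\star\setminus(A\cup\partial A))\cup A$ is also independent, and therefore

$$|A|\le|A^\star\cap(A\cup\partial A)|.$$

Multiplying $A^\star$ coordinatewise by any sign vector gives another maximum independent set. Averaging over all sign vectors yields $|A|\le p(|A|+|\partial A|)$, which proves the claim. □

The last step is a standard argument for vertex-transitive graphs; see Zhang (2012). Part (b) of the next result reduces to the inequality of Liggett (1977). We include its short proof by the circle method (see Dinur and Friedgut 2006).

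**Proposition 3.** *Let $0<\kappa\le1$ and $q=\kappa/(1+\kappa)$.*

*(a) A $\kappa$-safe variable $Y$ stochastically dominates $\xi T$, where $T\ge0$ and $\xi$ is an independent sign with $\Pr(\xi=-1)=q$. If $Y\ge-c$ or $Y\le c$ for a constant $c\ge0$, then $T\le c$.*

*(b) If $Y_1,\dots,Y_L$ are independent and $\kappa$-safe, then $\Pr(\sum_lY_l<0)\le q$.*

**Proof.** (a) Safety implies $\Pr(Y\le-y)\le q$ for $y>0$. We may thus define $T$ by $\Pr(T\ge y)=\Pr(Y\le-y)/q$. Then

$$\Pr(\xi T\le-y)=\Pr(Y\le-y),\qquad\Pr(\xi T\ge y)=\Pr(Y\le-y)/\kappa\le\Pr(Y\ge y).$$

These relations give both assertions.

(b) By part (a), it suffices to bound $\Pr(\sum_l\xi_lT_l<0)$ for fixed $T_l\ge0$ and independent $\xi_l$. Place the indices $l$ independently and uniformly on a circle of length one. For each point $t$, the indices in the arc $[t,t+q)$ are distributed as $\{l:\xi_l=-1\}$. Call $t$ bad if these indices carry more than half of $\sum_lT_l$.

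The arcs of two bad points intersect. Thus, if $t_0$ is bad, all bad points lie in $(t_0-q,t_0+q)$. Because $q\le1/2$, the points $t$ and $t+q$ are never both bad. The bad points therefore have measure at most $q$. Taking expectations completes the proof. □

**Corollary 1.** *If $Y_1,\dots,Y_L$ are continuous convex $\Gamma$-protected functions of disjoint groups of $r$ shocks, then $\Pr(\sum_lY_l<0)\le K(r,\Gamma)$ for every $L$.*

### 3.2. Flat Denominators

Let $\chi_j=(1+\eta^b_j)/2$, so that $\chi_j\in[0,1]$ and $\mathbb E\chi_j=1/2$. Every denominator can be written as

$$D=d+\sum_jv_j\chi_j,\qquad d>0,\quad v_j\ge0.$$

Its minimum is $d$, and its maximum is $\bar D=d+\sum_jv_j$. We call $D$ *$h$-flat* if $d\ge hv_j$ for all $j$.

**Proposition 4.** *If $D$ is $1$-flat and $\omega=\bar D/D$, then there are constants $c_S\ge0$ such that*

$$\omega\le\sum_Sc_S\prod_{j\in S}(1-\chi_j)\qquad\text{and}\qquad\sum_{|S|=s}c_S\le1\quad\text{for every }s\ge0.\tag{2}$$

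**Proof.** The function $\omega$ is convex, and the right-hand side is affine in each $\chi_j$. It thus suffices to consider binary $\chi$. We use induction on the number of variables. With no variables, $\omega=1$.

Let $\omega_j=(\bar D-v_j)/(D-v_j\chi_j)$. This is the corresponding function for the $1$-flat denominator obtained by deleting variable $j$. From $\bar D=D+\sum_jv_j(1-\chi_j)$, we obtain for binary $\chi$

$$\omega=1+\sum_j\frac{v_j}{\bar D-v_j}(1-\chi_j)\,\omega_j.$$

Flatness gives $\bar D-v_j\ge\sum_{j'}v_{j'}$, so the coefficients $v_j/(\bar D-v_j)$ sum to at most one. Substituting (2) for each $\omega_j$ completes the induction. □

**Proposition 5.** *Let $g_1,\dots,g_L$ be affine $\Gamma$-protected functions of disjoint groups of $r$ shocks, where $0\le\Gamma<r$. Let $D_1,\dots,D_L$ be $h$-flat denominators, $h\ge1$, which may depend on any of the shocks. Let $P=\Pr(\sum_lg_l/D_l<0)$.*

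*(a) For $0<\theta<1$,*

$$P\le\frac2{1-\theta}\,e^{-\theta\Gamma}\cosh^r\theta.$$

*This bound needs independence only among the shocks that enter the same term $g_l/D_l$.*

*(b) For every integer $u$ with $1\le u\le\Gamma$,*

$$P\le K(r,\Gamma-u)+\frac{3\sqrt{\Gamma^2+r}}{u\sqrt h}.$$

**Proof.** We first normalize one term. Write $g=g(0)+\sum_j\ell_j$, where $\ell_j$ is linear in shock $j$. Let $w_j=\max|\ell_j|$, and let $c$ be the $(\Gamma+1)$th largest $w_j$. By protection, $g(0)$ is at least the sum of the $\Gamma$ largest $w_j$, which equals $\Gamma c+\sum_j(w_j-c)^+$.

If $c=0$, then $g\ge0$ and we discard the term. Otherwise, let $z_j=\ell_j/\max\{w_j,c\}$. Because $|\ell_j-cz_j|\le(w_j-c)^+$, we have

$$g\ge cG,\qquad G=\Gamma+\sum_jz_j,$$

where the $z_j$ are independent, symmetric, and bounded by one in absolute value. If all terms are discarded, then $P=0$.

(a) Let $\omega_l=\bar D_l/D_l\ge1$. Let the weights $\lambda_l$ be proportional to $c_l/\bar D_l$ and sum to one. The event in question implies $\sum_l\lambda_l\omega_lG_l<0$. Because

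$$\theta\omega G\ge\omega(1-e^{-\theta G})\ge1-\omega e^{-\theta G},$$

it also implies $\sum_l\lambda_l\omega_le^{-\theta G_l}>1$. By Markov's inequality, $P\le\max_l\mathbb E[\omega_le^{-\theta G_l}]$.

We have $\mathbb Ee^{-\theta z_j}\le\cosh\theta$, $\mathbb E[(1-\chi_j)e^{-\theta z_j}]\le e^\theta/2$, and $1\le e^\theta/\cosh\theta\le1+\theta$. Independence then gives

$$\mathbb E\Big[e^{-\theta G}\prod_{j\in S}(1-\chi_j)\Big]\le\Big(\frac{1+\theta}2\Big)^{|S|}e^{-\theta\Gamma}\cosh^r\theta.$$

Apply (2) and sum the geometric series.

(b) Let $\hat D=\mathbb ED=d+\frac12\sum_jv_j$. Now take $\lambda_l$ proportional to $c_l/\hat D_l$, again with sum one. The event implies

$$\sum_l\lambda_l(G_l-u)+\Big(u+\sum_l\lambda_lE_l\Big)<0,\qquad E_l=G_l\Big(\frac{\hat D_l}{D_l}-1\Big).$$

By Corollary 1, the first sum is negative with probability at most $K(r,\Gamma-u)$. By Markov's inequality, the second expression is negative with probability at most $\max_l\mathbb E|E_l|/u$.

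For one term, $|E|\le\omega\,|G|\,|1-D/\hat D|$. We bound the three factors separately.

- By (2) and the triangle inequality, $\|\omega\|_2\le\sum_{s\ge0}2^{-s/2}=2+\sqrt2$.
- Expanding the fourth power gives $\mathbb EG^4\le3(\Gamma^2+r)^2$.
- In the same way, $\mathbb E(D-\hat D)^4\le3(\sum_jv_j^2/4)^2$. Here $\sum_jv_j^2/4\le d\sum_jv_j/(4h)\le\hat D^2/(8h)$.

Hölder's inequality yields

$$\mathbb E|E|\le(2+\sqrt2)\sqrt{3/8}\,\sqrt{(\Gamma^2+r)/h}\le3\sqrt{(\Gamma^2+r)/h}.\qquad\square$$

## 4. Disjoint, Shared Ratio Budget, and Matched Sets Uncertainty

We first show that under the first two sets the excess of a ratio over its robust value is safe, although it need not be convex. We omit the index $i$ and write $p=K(r,\Gamma)$.

**Proposition 6.** *Under $\mathcal U^{ab}$, the variable $R-\mu$ is $\frac p{(1-p)^2}$-safe.*

**Proof.** Let $N^\star$ be the smallest numerator and $D^\star$ the largest denominator in the uncertainty set. Then $\mu=N^\star/D^\star$. If $N^\star=0$, then $R\ge\mu$ always, so assume $N^\star>0$.

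The variables $N/N^\star-1$ and $1-D/D^\star$ are independent, affine, and $\Gamma$-protected. The first is at least $-1$, and the second is at most a constant smaller than one. By Propositions 2 and 3(a), they stochastically dominate $\xi s$ and $\xi't$, respectively. Here $\xi,\xi',s,t$ are independent, $s\in[0,1]$, $t\in[0,1)$, and each sign is negative with probability $p$. Therefore $R/\mu-1$ stochastically dominates

$$Y=\frac{1+\xi s}{1-\xi't}-1=\frac{\xi s+\xi't}{1-\xi't}.$$

Condition on $s$ and $t$. The event $Y<0$ requires the sign attached to the larger of $s$ and $t$ to be negative, so it has probability at most $p$. Moreover, $|Y|\le(s+t)/(1-t)$, and $Y$ attains this bound when $\xi=\xi'=1$, which has probability $(1-p)^2$. Hence $Y$ is $p/(1-p)^2$-safe. □

**Proposition 7.** *Under $\mathcal U^{\overline{ab}}$, the variable $R-\mu$ is $\frac{2p}{1-p}$-safe.*

**Proof.** Because $R\ge0$, it suffices to consider $0<y\le\mu$. Write $D=D^0-t$, where $D^0$ is the nominal denominator, and let

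$$g=N-\mu D^0+(\mu-y)t.$$

This is the function $N-\mu D$ evaluated at $(\eta^a,(1-y/\mu)\eta^b)$, so it is affine and $\Gamma$-protected. Clearing denominators shows that

$$R\le\mu-y\iff g\le-yD^0,\qquad R\ge\mu+y\iff g+2yt\ge yD^0.$$

The variable $t$ is symmetric and independent of $N$, and $g$ is nondecreasing in $t$. Consequently,

$$\Pr(g\ge yD^0)\le2\Pr(g\ge yD^0,\ t\ge0)\le2\Pr(R\ge\mu+y).$$

The result follows by applying Proposition 2 to $g$. □

All three sets of this section allow a denominator coefficient to rise without any gain in the numerator. This lets us make every denominator flat at a small fixed cost in budget.

**Theorem 1.** *Let $\mathcal U\in\{\mathcal U^{ab},\mathcal U^{\overline{ab}},\mathcal U^{\overline{ab}}_=\}$ and $p=K(r,\Gamma)$. Under Assumptions 1 and 2, the following hold for any number of ratios.*

*(a) If $p\le1/3$, then, in the respective cases,*

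$$p\le V[\mathcal U^{ab}]\le\frac p{1-p+p^2},\qquad p\le V[\mathcal U^{\overline{ab}}]\le\frac{2p}{1+p}.$$

*(b) If $\Gamma\ge2$ and $\theta=(\Gamma-1)/r$, then*

$$V[\mathcal U]\le\frac2{1-\theta}\exp\Big(-\frac{(\Gamma-1)^2}{2r}\Big).$$

*This bound remains valid if the shocks are independent only within each ratio.*

*(c) If $n\to\infty$ and $\Gamma/\sqrt r\to\gamma\in(0,\infty)$, then $V[\mathcal U]\to1-\Phi(\gamma)$, however $m$ depends on $n$.*

**Proof.** For $p\le1/3$, the constants in Propositions 6 and 7 are at most one. Part (a) thus follows from Propositions 1 and 3(b).

For the other parts, fix an integer $h$ with $1\le h\le\min\{\Gamma,n\}$. In each ratio, choose $h$ items with the largest $d^b_{ij}$ and freeze their $\eta^b_{ij}$ at $1$. Under $\mathcal U^{\overline{ab}}_=$, also freeze their $\eta^a_{ij}$ at $-1$. Call the resulting numerator and denominator $N_i'$ and $D_i'$. Assumption 1 gives

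$$R_i-\mu_i\ge\frac{N_i'-\mu_iD_i'}{D_i'}.\tag{3}$$

The minimum of $D_i'$ exceeds the minimum of $D_i$ by twice the sum of the frozen deviations $d^b_{ij}$. Each remaining variable has $v_j=2d^b_{ij}$. Hence $D_i'$ is $h$-flat.

For the two joint sets, the numerator in (3) is $(\Gamma-h)$-protected. For the disjoint set, it is the sum of $N_i-N_i^\star$ and $\mu_i(D_i^\star-D_i')$. These are $(\Gamma-h)$-protected functions of different groups, and we treat them as two terms with the same denominator. In all cases, Proposition 5 applies with budget $\Gamma-h$. We keep the frozen shocks in their groups as dummy variables.

For part (b), take $h=1$ in Proposition 5(a) and use $\cosh\theta\le e^{\theta^2/2}$. For part (c), take $h=u=\lceil n^{2/5}\rceil$ in Proposition 5(b). This gives

$$K(r,\Gamma)\le V[\mathcal U]\le K(r,\Gamma-2h)+O(n^{-1/10}),$$

and both sides tend to $1-\Phi(\gamma)$. □

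**Remark 1.** For one ratio with disjoint budgets, $R<\mu$ is equivalent to $(N-N^\star)+\mu(D^\star-D)<0$. By Corollary 1 and the construction in Proposition 1, its worst-case probability is exactly $K(n,\min\{\Gamma^a,\Gamma^b\})$, provided that this minimum is less than $n$. Thus the smaller budget determines the guarantee.

## 5. Matched Effects Uncertainty

Under matched effects, raising a denominator coefficient also raises the numerator, so inequality (3) can fail. A denominator now becomes flat only once enough of its large shocks have turned out to be positive. In the least favorable of $m$ ratios, this takes about $\log_2m$ shocks. We show that this loss is real and that it is essentially the only one.

### 5.1. Lower Bound

A mixed logit instance has ratios $\sum_j\pi_{ij}\tilde\rho_{ij}x_j/(1+\sum_j\tilde\rho_{ij}x_j)$, with known revenues $\pi_{ij}$ and uncertain preference weights $\tilde\rho_{ij}$.

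**Proposition 8.** *For every integer $k$ with $0\le k\le\Gamma$,*

$$V[\mathcal U^{\overline{ab}}_\propto]\ge\big(1-(1-2^{-k})^m\big)\,K(n-k,\Gamma-k).$$

*The bound holds even for mixed logit instances.*

**Proof.** We use $n'$ items, where $n'\in\{n-1,n\}$ and $n'-\Gamma$ is odd. Let $\Lambda=9n$ and $M=mn\Lambda^m$. Set $\rho_j=M$ for $j\le k$ and $\rho_j=1/(2n)$ for $k<j\le n'$. Let the shocks be uniform signs, and define

$$\tilde\rho_{ij}=\rho_j(1+\eta_{ij}),\qquad\mu_i=(n'-\Gamma)\Lambda^i,\qquad\pi_{ij}=\mu_i+\Lambda^i/\rho_j.$$

Substitution gives

$$R_i-\mu_i=\frac{\Lambda^ig_i}{D_i},\qquad g_i=\Gamma+\sum_{j\le n'}\eta_{ij}.$$

The minimum of $g_i$ over the uncertainty set is zero, so $\mu_i$ is indeed the robust value of ratio $i$.

Call ratio $i$ *active* if $\eta_{ij}=-1$ for all $j\le k$. An active ratio has $1\le D_i\le2$, and an inactive one has $D_i>2M$. Suppose that $i$ is the largest active index and that $g_i<0$. Then $g_i\le-1$. Because $|g_l|\le2n$ for all $l$,

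$$\sum_l(R_l-\mu_l)\le-\frac{\Lambda^i}2+2n\sum_{l<i}\Lambda^l+\frac{2mn\Lambda^m}{2M}\le-\frac{\Lambda^i}4+1<0.\tag{4}$$

Some ratio is active with probability $1-(1-2^{-k})^m$. Given the first $k$ shocks of all ratios, $g_i$ is distributed as $\Gamma-k+W_{n'-k}$ for the largest active index $i$. It is negative with probability $K(n-k,\Gamma-k)$. □

**Example 2.** Let $n=13$, the small assortment size in the case study of Mehmanchi et al. (2020), and let $\Gamma=10$. Then $K(13,10)=14/8192$. Under the disjoint set, the shortfall probability is below $0.002$ for any number of ratios. Under matched effects with $m=1{,}024$ customer classes, Proposition 8 with $k=10$ shows that it can exceed $0.31$. □

### 5.2. Upper Bounds

**Theorem 2.** *Let $k=\lceil\log_2m\rceil$. Under Assumptions 1 and 2, the following hold.*

*(a) If $k<\Gamma<n$ and $\theta=(\Gamma-k)/(n-k)$, then*

$$V[\mathcal U^{\overline{ab}}_\propto]\le\frac{2(1+\theta)}{(1-\theta)^2}\exp\Big(-\frac{(\Gamma-k)^2}{2(n-k)}\Big).$$

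*(b) If $n\to\infty$, $k\le n/2$, and $(\Gamma-k)/\sqrt{n-k}\to\gamma\in(0,\infty)$, then $V[\mathcal U^{\overline{ab}}_\propto]\to1-\Phi(\gamma)$.*

**Proof.** Condition on all $|\eta_{ij}|$ and absorb them into the deviations. The shocks become uniform signs. The function $g_i=N_i-\mu_iD_i$, with the original $\mu_i$, remains $\Gamma$-protected, and a shortfall means that $\sum_ig_i/D_i<0$.

Within each ratio, order the items by nonincreasing denominator deviation. Suppose that we fix the first $t\le\Gamma$ signs of ratio $i$ and that at least $h$ of them are positive. As functions of the other $n-t$ signs, $g_i$ is then $(\Gamma-t)$-protected and $D_i$ is $h$-flat. Indeed, each positive sign raises the minimum of $D_i$ by at least the largest remaining $v_j$.

(a) Extend each sequence by independent dummy signs. Let $\tau$ be the smallest $t$ such that every ratio has a positive sign among its first $t$. Then $\tau$ is a stopping time, and

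$$\Pr(\tau>k+s)\le m2^{-k-s}\le2^{-s}\qquad\text{for }s\ge0.$$

Condition on $\tau$ and on the first $\tau$ signs of every ratio. If $\tau\le\Gamma$, then Proposition 5(a) bounds the shortfall probability by

$$\frac2{1-\theta}\,e^{-\theta(\Gamma-k)}\cosh^{n-k}\theta\,\Big(\frac{e^\theta}{\cosh\theta}\Big)^{\tau-k}.$$

This expression increases with $\tau$ and exceeds one at $\tau=\Gamma$. It is therefore a valid bound for $\tau>\Gamma$ as well. The expectation of its last factor is at most

$$\mathbb E(1+\theta)^{(\tau-k)^+}\le1+\sum_{s\ge0}\theta(1+\theta)^s2^{-s}=\frac{1+\theta}{1-\theta}.$$

The inequality $\cosh\theta\le e^{\theta^2/2}$ completes the proof of part (a).

(b) Let $h=u=\lceil n^{2/5}\rceil$ and $t=k+\lceil(h+1)\log_2n\rceil$. Then $t-k=o(\sqrt n)$, and $t+u\le\Gamma$ for large $n$. The probability that some ratio has fewer than $h$ positive signs among its first $t$ is at most

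$$m2^{-t}\sum_{s<h}\binom ts\le m2^{-t}n^h\le\frac1n.$$

Outside this event, condition on the first $t$ signs of all ratios and apply Proposition 5(b). Because $\Gamma-t=O(\sqrt n)$, we obtain

$$V[\mathcal U^{\overline{ab}}_\propto]\le K(n-t,\Gamma-t-u)+O(n^{-1/10}).$$

The right-hand side tends to $1-\Phi(\gamma)$.

For the lower bound, apply Proposition 8 with $k'=(k-1-\lceil\log_2n\rceil)^+$ in place of $k$. Its first factor is one if $k'=0$ and is at least $1-e^{-n}$ otherwise. Its second factor tends to $1-\Phi(\gamma)$, because $k-k'=O(\log n)$. □

**Remark 2.** The loss of $\log_2m$ units in this limit requires deviations that can nearly erase a denominator coefficient. Suppose that $b_{i0}\ge0$ and $d^b_{ij}\le(1-\alpha)b_{ij}$ for a fixed $\alpha\in(0,1)$. Then $D_i\ge\alpha\sum_jd^b_{ij}$. Hence fixing the first $t=\lceil2h/\alpha\rceil$ signs makes $D_i$ $h$-flat, whatever their values. With this $t$, the proof of part (b) bounds the shortfall probability by $1-\Phi(\gamma)+o(1)$ when $\Gamma/\sqrt n\to\gamma\in(0,\infty)$, for any $m$.

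### 5.3. Dependent Ratios

Theorem 1(b) tolerates arbitrary dependence between ratios. Under matched effects, such dependence makes the factor $m$ in the union bound unavoidable.

**Proposition 9.** *Let $\Gamma\ge1$. If the shocks are required to be independent only within each ratio, then the shortfall probability under $\mathcal U^{\overline{ab}}_\propto$ can be at least $\min\{\frac m2K(n,\Gamma),\frac14\}$.*

**Proof.** Use the instance of Proposition 8 with $k=1$. A given ratio is active and has $g_i<0$ with probability $w=\frac12K(n-1,\Gamma-1)\ge\frac12K(n,\Gamma)$.

Suppose first that $mw\le1/2$. Choose disjoint events $E_1,\dots,E_m$ of probability $w$. For each $i$, choose an event $A_i\supseteq E_i$ of probability $1/2$ that misses every other $E_l$. Draw the signs of ratio $i$ uniformly among the active vectors with $g_i<0$ on $E_i$, among the other active vectors on $A_i\setminus E_i$, and among the inactive vectors elsewhere.

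The sign vector of each ratio is then uniform. On $E_i$, only ratio $i$ is active, so (4) gives a shortfall. The shortfall probability is thus at least $mw$.

If $mw>1/2$, use only $\lfloor1/(2w)\rfloor\ge1/(4w)$ ratios and make the others constant. □

## 6. Single-Budget Uncertainty

If only the objective needs protection, one budget for the entire problem is a natural choice. The following result shows that it remains valid when denominators are uncertain.

**Theorem 3.** *Under Assumptions 1 and 2, the following hold.*

*(a) $V[\mathcal U^{\bar a}]=V[\mathcal U^{\bar b}]=K(mn,\Gamma)$.*

*(b) If $n\to\infty$ and $\Gamma/\sqrt{2mn}\to\gamma\in(0,\infty)$, then $V[\mathcal U^{\rm all}]\to1-\Phi(\gamma)$, however $m$ depends on $n$.*

**Proof.** The lower bounds follow from Proposition 1. In part (a), the function $\sum_iR_i-Z_{\mathcal U}(x)$ is $\Gamma$-protected. It is affine under $\mathcal U^{\bar a}$ and convex under $\mathcal U^{\bar b}$, so Corollary 1 applies. The upper bound in part (b) is proved in Appendix A. □

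**Remark 3.** For a fixed $\delta<1/2$, the total budget needed by $\mathcal U^{\rm all}$ is asymptotically smaller than that of $\mathcal U^{\overline{ab}}$ by a factor of $\sqrt m$.

The set $\mathcal U^{\rm all}$ also has a mixed-integer linear formulation of polynomial size. For each $i$ and each $s\le2n$, use the constraints in Section 4.2.1 of Mehmanchi et al. (2020) to bound a variable $\mu_{is}$ by the robust value of ratio $i$ with shared budget $s$. Then maximize $y_{m,\Gamma}$ subject to $y_{0,g}=0$ and $y_{i,g}\le y_{i-1,g-s}+\mu_{is}$ for $0\le g\le\Gamma$ and $0\le s\le\min\{g,2n\}$. These constraints express the dynamic program that divides the budget among the ratios.

## 7. Conclusion

This paper determines, asymptotically and under Assumptions 1 and 2, the budgets that protect the objective of a multiple-ratio robust fractional 0-1 program at a fixed confidence level above one half. Three of the four uncertainty sets with budgets on individual ratios need no correction for the number of ratios. Matched effects need an additive correction of $\log_2m$, which we prove to be sharp for $\lceil\log_2m\rceil\le n/2$. This correction matters when $\log_2m$ is comparable to $\sqrt n$, as with small assortments offered to many customer classes.

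Several finite-size questions remain open. We have not determined the exact values of $V[\mathcal U^{ab}]$ and $V[\mathcal U^{\overline{ab}}]$ within the ranges of Theorem 1(a). Our upper bound for $\mathcal U^{\rm all}$ is only asymptotic, and an explicit version would be useful in applications.

## Appendix A. Proof of the Upper Bound in Theorem 3(b)

Let $r=2mn$ and $Z=Z_{\mathcal U}(x)$. Condition on the magnitudes of the shocks, and orient the signs so that $+1$ is harmful. The objective becomes

$$F(\sigma)=\sum_i\frac{N_i^0-\sum_j\alpha_j\sigma_j}{D_i^0+\sum_j\beta_j\sigma_j},\qquad\alpha_j,\beta_j\ge0,$$

where the inner sums run over the numerator signs and the denominator signs of ratio $i$. We write $i(j)$ for the ratio that contains sign $j$.

On $[-1,1]^r$, the function $F$ is nonincreasing in each coordinate, and the $i$th denominator is at most $2D_i^0$. Moreover, $F\ge Z$ at every point with at most $\Gamma$ nonzero entries. Let $h=\lceil r^{1/4}\rceil$ and $\Gamma'=\Gamma-2h$. All terms $o(\cdot)$ below are uniform in the data and in the revealed signs.

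**Step 1. Removing the largest effects.** Reveal the $h$ numerator signs with the largest values of $\alpha_j/D^0_{i(j)}$, and let $c_a$ be the smallest of these values. Let $N_i^1$ be the $i$th numerator with the revealed signs inserted and the other signs set to zero.

Next, reveal the $h$ denominator signs with the largest values of $N^1_{i(j)}\beta_j/(D^0_{i(j)})^2$, and let $c_b$ be the smallest of these values. Replace the negative signs in this second batch by zero. This can only lower $F$.

Let $\zeta$ be the resulting vector, with zeros in the unrevealed positions. Its denominators satisfy $D_i^0\le D_i^1\le2D_i^0$. Put $M=F(\zeta)-Z\ge0$. For each unrevealed $j$, put $w_j=|\partial F(\zeta)/\partial\sigma_j|$. Then $w_j\le\max\{c_a,c_b\}$.

With probability $1-o(1)$, each batch contained at least $h/3$ negative signs, and we assume this from now on. Setting the first batch to $+1$ lowers $F(\zeta)$ by at least $c_ah/3$. Setting instead the second batch to $+1$ lowers it by at least $c_bh/12$. Both points have at most $2h\le\Gamma$ nonzero entries, so

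$$w_j\le12M/h\qquad\text{for all unrevealed }j.\tag{A.1}$$

**Step 2. Linearization.** From now on, $j$ ranges over the unrevealed signs. Let $v_j=\beta_j/D^1_{i(j)}$ for a denominator sign and $v_j=0$ otherwise. Let $\varrho_i=N_i^1/D_i^1$. Within ratio $i$, let $s_i$ be the sum of $w_j\sigma_j$ over the numerator signs, and let $t_i=\sum_jv_j\sigma_j$.

By Assumption 1, the $v_j$ of ratio $i$ sum to at most one, and its numerator weights $w_j$ sum to at most $\varrho_i$. Its denominator weights are $w_j=\varrho_iv_j$. Because $(\varrho_i-s_i)/(1+t_i)\ge(\varrho_i-s_i)(1-t_i)$, we have

$$F-Z\ge M-\sum_jw_j\sigma_j+Q,\qquad Q=\sum_is_it_i.\tag{A.2}$$

Let $\bar w_i$ be the largest weight in ratio $i$. Then $\mathbb EQ=0$ and

$$\operatorname{Var}Q\le\sum_i\bar w_i\varrho_i\max_{j:\,i(j)=i}v_j\le\sum_i\bar w_i^2.\tag{A.3}$$

If $M=0$, then (A.1)–(A.3) exclude a shortfall. We therefore assume $M>0$.

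**Step 3. Variance bounds.** Let $S$ be a set of $\Gamma'$ unrevealed signs. Let $t_i(S)\le1$ be the sum of $v_j$ over the members of $S$ in ratio $i$. Setting the signs in $S$ to $+1$ gives a point with at most $\Gamma$ nonzero entries. The resulting decrease of $F(\zeta)$ is therefore at most $M$; that is,

$$\sum_{j\in S}\frac{w_j}{1+t_{i(j)}(S)}\le M.\tag{A.4}$$

In particular, the $\Gamma'$ largest weights sum to at most $2M$. By (A.1), their squares sum to at most $24M^2/h$. Every other weight is at most $2M/\Gamma'$. Because $m/\Gamma'^2=O(1/n)$, inequality (A.3) gives

$$\operatorname{Var}Q\le24M^2/h+4mM^2/\Gamma'^2=o(M^2).$$

Fix $\varepsilon>0$, and let $H=\{j:w_j>(1+\varepsilon)M/\Gamma'\}$. We claim that $|H|<\varepsilon r$ for large $n$. Otherwise, draw $S$ uniformly among the subsets of $H$ of size $\Gamma'$, and draw $j$ uniformly from $S$. Then $\mathbb Ev_j\le m/|H|$. Given $j$, any other sign belongs to $S$ with probability at most $\Gamma'/|H|$. Hence

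$$\mathbb E\,t_{i(j)}(S)\le\frac{m+\Gamma'}{\varepsilon r}=o(1).$$

By Jensen's inequality, the left-hand side of (A.4) has expectation at least $(1+\varepsilon)M/(1+o(1))>M$. This contradiction proves the claim. It follows that

$$\sum_jw_j^2\le\frac{24M^2}h+\big((1+\varepsilon)^2+4\varepsilon\big)\frac{rM^2}{\Gamma'^2}.$$

Because $\varepsilon$ is arbitrary, $\sum_jw_j^2\le(\gamma^{-2}+o(1))M^2$.

**Step 4. The limit.** By (A.2), a shortfall implies $\sum_j(w_j/M)\sigma_j-Q/M>1$. The term $Q/M$ tends to zero in probability. The sum has variance at most $\gamma^{-2}+o(1)$, and by (A.1) its coefficients tend to zero uniformly.

Consider any sequence of instances and revealed signs, and pass to a subsequence along which the variance converges. By the central limit theorem, the sum converges in distribution to a centered, possibly degenerate, normal variable with variance at most $\gamma^{-2}$. The limit superior of the shortfall probability is therefore at most $1-\Phi(\gamma)$. □
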